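\documentclass[10pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\newtheorem{proposition}{Proposition}

\title{A note on leaving three out for unbiased cross-validated scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that leaving out three points at a time is necessary and sufficient for a cross-validated ranking that is exactly unbiased at every rank, for every learning algorithm, and that reproduces the ranking of the fitted models when they agree. When they disagree, the error is linear in their disagreement, with a factor of optimal order. A fourth point gives exact chance levels for $R^2$ and correlation.
\end{abstract}

\section{Background}

Scores such as $R^2$, correlation and the area under the ROC curve (AUC) are read against a chance level. In small samples they are usually computed by pooling leave-one-out predictions, and pooling moves the chance level. \v{Z}liobait\.e and Tatti~\cite{ZT} showed that predicting the training mean on $n$ points always scores $R_0^2 = 1 - n^2/(n-1)^2$, and proposed reporting $(R^2 - R_0^2)/(1 - R_0^2)$.

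The shift arises because the training mean decreases with the held-out target. The same predictor therefore has correlation $-1$ and AUC $0$, and its negative has correlation $1$ and AUC $1$, even on pure noise~\cite{Austin}. Common learners are affected too, each by a different amount, so no single constant corrects them all.

Several remedies are in use. Stratification~\cite{Parker} and rebalanced leave-one-out~\cite{Austin} keep the training mean nearly constant, the latter by dropping a second point. Leave-pair-out~\cite{Airola} has the correct chance level for the AUC but produces no ranking. Its tournament and quicksort versions~\cite{TLPO,QLPO} produce one, and quicksort preserves the expected AUC~\cite{AM}, but this says nothing about individual points of the ROC curve. Ranking within each fold separately is unbiased, but it scrambles the ranking even of a predictor that was fixed in advance.

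We ask whether any procedure can train on almost all the data, respect the fitted models, and have the correct chance level at every rank for \emph{every} learner. We show that one can, and determine how many points it has to leave out.

We borrow from the theory of impartial mechanisms, in which no participant may influence its own outcome. De Clippel, Moulin and Tideman~\cite{CMT} let each participant absorb the slack of a division computed without it. Our exchange step develops this idea for several groups of fixed sizes. Kahng et al.~\cite{Kahng} draw approximately correct impartial rankings from a doubly stochastic matrix. Cembrano, Fischer and Klimm~\cite{CFK} preserve a unanimous ranking when each participant controls a single report, whereas here one target affects every model trained on it. Our counting argument is related to the one behind the jackknife+~\cite{BCRT}, and our decoding examples follow the link between cross-validation and codes found by Pahikkala et al.~\cite{codes}.

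\section{Leave-three-out cross-validation}

Consider $n \geq 3$ points with fixed, distinct covariates and targets $y_1,\dots,y_n$. A \emph{learner} is any rule that, for each set $S$ of held-out points, computes predictions $f_S(1),\dots,f_S(n)$ without using the targets in $S$. For a randomized learner we condition on its random seeds.

Fix $B \geq 2$ positive group sizes $n_1,\dots,n_B$ with sum $n$, and let $m$ be the smallest. A \emph{grouping} $g$ assigns exactly $n_b$ points to group $b$. Sorting $f_S$ in decreasing order, with ties broken by index, and cutting the list into blocks gives a grouping $g_S$. Thus $B = n$ is a full ranking and $B = 2$ is a single cutoff. A \emph{leave-$k$-out procedure} is any rule that draws a grouping $G$, given the targets and all $g_S$ with $|S| \leq k$.

Under the \emph{null}, the targets are a uniformly random arrangement of a fixed multiset. By conditioning, this covers i.i.d.\ targets that are independent of the covariates. We call a procedure \emph{unbiased} if, under the null,
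\begin{equation}
	\E \sum_i \psi(y_i, G(i)) = \sum_i \sum_b \frac{n_b}{n}\, \psi(y_i, b)
\label{eq:unbiased}
\end{equation}
for every learner, every multiset and every function $\psi$. Ordering each group at random then gives a full ranking in which the target at each rank is uniformly distributed on the multiset. In particular, the true and false positive rates have equal means at every rank cutoff, the AUC has mean $1/2$, and Spearman's correlation has mean $0$.

A uniformly random grouping is unbiased, so we also require $G$ to follow the fitted models. Let $d(G,g)$ be the share of points on which $G$ and $g$ differ. Let
\[
	\beta_k(g) = \Prob\big(g_S(j) \neq g(j)\big),
\]
where the data are fixed, $S$ is a uniform set of size $k$, and $j$ is uniform in $S$. This is the observed share of held-out assignments that disagree with $g$. We call a procedure \emph{$L$-faithful} if
\[
	\E\, d(G,g) \leq L\, \beta_k(g)
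\]
for every learner, every fixed target vector and every grouping $g$. Such a procedure returns $g$ whenever all the fits do.

Let $L_k$ be the infimum of those $L$ for which an unbiased and $L$-faithful leave-$k$-out procedure exists. Our main result is that
\begin{equation}
	L_1 = L_2 = \infty, \qquad
	\max\Big(1, \frac{n}{6km}\Big) \leq L_k \leq 16 + \frac{288\,n}{km} \quad \text{for } 3 \leq k \leq n.
\label{eq:main}
\end{equation}
For $k = 3$ we get the better constant $6n/m$, which is $6B$ for equal groups, whatever the sample size.

The procedure is explicit. For each triple $T$ and each $j \in T$ it takes a \emph{vote} $h_T(j) \in \{0,1,\dots,B\}$ that does not use the targets in $T$, where $0$ is an abstention. The basic choice is $h_T(j) = g_T(j)$. For $i \neq j$ and a group $b$, count over $l \notin \{i,j\}$
\[
	s_{j|i}(b) = \#\{l : h_{ijl}(j) = b\}, \qquad
	t_{j|i}(b) = \#\{l : h_{ijl}(l) = b\}.
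\]
The first count is the support for placing $j$ in group $b$, and the second counts its rivals. Define the \emph{claim} of $j$ on group $b$ as
\[
	q_{j|i}(b) = \frac{s_{j|i}(b)}{n-2} \left[\, 2 - \frac{D_{j|i}(b)}{n_b} \right]_0^1,
	\qquad D_{j|i}(b) = n - 1 - s_{j|i}(b) + t_{j|i}(b),
\]
where $[\,\cdot\,]_0^1$ clips to $[0,1]$. Write $|q| = \sum_b q(b)$. Every point starts from the chance probabilities $n_b/n$, and then every pair exchanges probability according to its claims:
\begin{equation}
	P_i(b) = \frac{n_b}{n} + \frac{1}{n} \sum_{j \neq i} \phi_{ij}(b),
	\qquad
	\phi_{ij}(b) = |q_{j|i}|\, q_{i|j}(b) - |q_{i|j}|\, q_{j|i}(b).
\label{eq:P}
\end{equation}
Finally, we draw a grouping $G$ with $\Prob(G(i) = b \mid y) = P_i(b)$. The expected value of any additive score can be read from $P$ without drawing $G$. The basic version needs $\binom{n}{3}$ fits. With $K$ folds, one may instead omit the folds that contain $T$, which needs at most $K^3$ fits.

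The next section proves Eq.~(\ref{eq:main}) in Propositions~\ref{prop:valid}--\ref{prop:lower}, and shows that the procedure remains unbiased when there is signal. We then extend it to $R^2$, and show that stable learners lose nothing asymptotically. We also show that no stratification or rebalancing rule can reduce the worst-case bias of the pooled AUC below order $1/\sqrt{k}$.

\section{Why this works}

\begin{proposition}
\label{prop:valid}
For any votes, there is a random grouping $G$ with the probabilities in Eq.~(\ref{eq:P}), and the resulting procedure is unbiased. If the targets are instead independent with arbitrary distributions, and $y'$ is a fresh copy of $y$, then for every bounded $\psi$,
\[
	\E \sum_i \psi(y_i, G(i)) = \E \sum_i \psi(y'_i, G(i)).
\]
\end{proposition}

\begin{proof}
Clearly $|q_{j|i}| \leq 1$. The key step is that no group is overclaimed:
\begin{equation}
	\sum_{j \neq i} q_{j|i}(b) \leq n_b .
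\label{eq:capacity}
\end{equation}
Fix $i$ and $b$, and put $z_{jl} = 1 - \ind{h_{ijl}(j) = b} + \ind{h_{ijl}(l) = b}$. Then
\[
	z_{jl} \geq 0, \qquad z_{jl} + z_{lj} = 2, \qquad D_{j|i}(b) = 1 + \sum_{l \neq i,j} z_{jl}.
\]
Let $J$ be the set of $j \neq i$ with $D_{j|i}(b) < 2n_b$. Keeping only the terms with $l \in J$ gives $\sum_{j \in J} D_{j|i}(b) \geq |J|^2$. Claims vanish outside $J$, so
\[
	\sum_{j \neq i} q_{j|i}(b) \leq \sum_{j \in J} \Big(2 - \frac{D_{j|i}(b)}{n_b}\Big) \leq 2|J| - \frac{|J|^2}{n_b} \leq n_b .
\]

Since $\phi_{ij}(b) \geq -q_{j|i}(b)$, Eq.~(\ref{eq:capacity}) gives $P_i(b) \geq 0$. Since $\sum_b \phi_{ij}(b) = 0$ and $\phi_{ij} = -\phi_{ji}$, we have $\sum_b P_i(b) = 1$ and $\sum_i P_i(b) = n_b$. Splitting column $b$ into $n_b$ equal columns makes $P$ doubly stochastic. By the Birkhoff--von Neumann theorem such a matrix is a mixture of permutation matrices, so $G$ exists.

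Given $y$, the expected difference between the two sides of Eq.~(\ref{eq:unbiased}) is
\begin{equation}
	\frac{1}{n} \sum_{i<j} \sum_b \phi_{ij}(b) \big(\psi(y_i,b) - \psi(y_j,b)\big).
\label{eq:swap}
\end{equation}
The exchange $\phi_{ij}$ uses only triples containing both $i$ and $j$, so it depends on neither $y_i$ nor $y_j$. Swapping these two targets changes the sign of the term for $(i,j)$ and preserves the null. Hence every term has mean zero.

For the last claim, $P_i$ does not depend on $y_i$. Both sides therefore equal $\sum_{i,b} \E P_i(b)\, \E \psi(y_i,b)$.
\end{proof}

For example, the observed target of the top-ranked point has the same distribution as a new measurement on that point. The proof also shows the role of the third point. Pairs are enough for the cancellation in Eq.~(\ref{eq:swap}), and the third point keeps the probabilities nonnegative.

\begin{proposition}
\label{prop:three}
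Fix the data and a grouping $g$, and let $\beta$ be the share of votes with $h_T(j) \neq g(j)$. Then $\E\, d(G,g) \leq 6n\beta/m$. In particular, $L_3 \leq 6n/m$.
\end{proposition}

\begin{proof}
Put $\varepsilon_{j|i} = 1 - q_{j|i}(g(j))$, and let $\bar\varepsilon$ be its average over ordered pairs. Fix $i$ and $b = g(i)$, and write
\[
	\phi_{ij}(b) = q_{i|j}(b) \big(|q_{j|i}| - q_{j|i}(b)\big) - \big(|q_{i|j}| - q_{i|j}(b)\big)\, q_{j|i}(b).
\]
If $g(j) = b$, this is at least $-\varepsilon_{i|j}$. For the $n - n_b$ points with $g(j) \neq b$, it is at least
\[
	(1 - \varepsilon_{i|j})(1 - \varepsilon_{j|i}) - \varepsilon_{i|j}\varepsilon_{j|i} = 1 - \varepsilon_{i|j} - \varepsilon_{j|i}.
\]
So $1 - P_i(g(i)) \leq \frac1n \sum_{j \neq i} (\varepsilon_{i|j} + \varepsilon_{j|i})$, and averaging over $i$ gives
\begin{equation}
	\E\, d(G,g) \leq 2\bar\varepsilon .
\label{eq:eps}
\end{equation}

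Now count two kinds of wrong votes,
\[
	e_{j|i} = \#\{l : h_{ijl}(j) \neq g(j)\}, \qquad
	c_{j|i} = \#\{l : h_{ijl}(l) = g(j) \neq g(l)\}.
\]
For $b = g(j)$ we have $s_{j|i}(b) = n - 2 - e_{j|i}$ and $t_{j|i}(b) \leq n_b - 1 + c_{j|i}$. Hence $D_{j|i}(b) \leq n_b + e_{j|i} + c_{j|i}$, and $\varepsilon_{j|i} \leq e_{j|i}/(n-2) + (e_{j|i} + c_{j|i})/n_b$. As $n - 2 \geq m$ and $\varepsilon_{j|i} \leq 1$,
\begin{equation}
	\varepsilon_{j|i} \leq \min\Big(1, \frac{2e_{j|i}}{m}\Big) + \frac{c_{j|i}}{n_{g(j)}} .
\label{eq:ec}
\end{equation}
The averages of $e_{j|i}$ and $c_{j|i}$ are both at most $(n-2)\beta$. Thus $\bar\varepsilon \leq 3n\beta/m$.
\end{proof}

Larger held-out sets can be used to make the votes more reliable.

\begin{proposition}
\label{prop:k}
For $3 \leq k \leq n$ we have $L_k \leq 16 + 288n/(km)$.
\end{proposition}

\begin{proof}
Let $h_T(j) = b$ if more than half of the $k$-sets $S \supseteq T$ have $g_S(j) = b$, and abstain if there is no such $b$. These votes do not use the targets in $T$, so Proposition~\ref{prop:valid} applies. Put $\kappa = 48n/k$.

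We need the following fact. Let $S$ be a uniform $k$-set containing two given points, and let $F$ be an event about $S$ with probability $p \leq 1/4$. Then at most $\kappa p$ of the other points $l$ have $\Prob(F \mid l \in S) \geq 1/2$. To see this, let $A$ be the set of such points. The count $Z = |S \cap A|$ is hypergeometric, with mean $\mu = |A|(k-2)/(n-2)$ and variance at most $\mu$. Hence
\[
	\mu/4 \leq \mu/2 - p\mu \leq \operatorname{Cov}(\mathbf{1}_F, Z) \leq \sqrt{p\mu}.
\]
So $\mu \leq 16p$, and $k - 2 \geq k/3$ gives $|A| \leq \kappa p$.

Let $\beta_{j|i}$ be the share of $k$-sets $S \supseteq \{i,j\}$ with $g_S(j) \neq g(j)$. Its average over ordered pairs is $\beta_k(g)$. If $\beta_{j|i} \leq 1/4$, the fact gives $e_{j|i} \leq \kappa\beta_{j|i}$. Otherwise $1 < 4\beta_{j|i}$. In either case the first term of Eq.~(\ref{eq:ec}) is at most $(4 + 2\kappa/m)\beta_{j|i}$.

For the second term, fix $i$ and change the order of summation:
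\[
	\sum_{j \neq i} \frac{c_{j|i}}{n_{g(j)}}
	= \sum_{l \neq i}\ \sum_{b \neq g(l)} \frac{\#\{j \neq i,l : g(j) = b,\ h_{ijl}(l) = b\}}{n_b}.
\]
Let $p$ be the share of $k$-sets $S \supseteq \{i,l\}$ with $g_S(l) = b$. The summand is at most $1 < 4p$ if $p > 1/4$, and at most $\kappa p/m$ otherwise, by the fact. These shares add up over $b \neq g(l)$ to $\beta_{l|i}$, so the whole sum is at most $(4 + \kappa/m)\sum_{l \neq i} \beta_{l|i}$.

Altogether $\bar\varepsilon \leq (8 + 3\kappa/m)\beta_k(g)$, and Eq.~(\ref{eq:eps}) gives the result.
\end{proof}

We turn to the lower bounds. They allow the procedure to randomize and to inspect the targets. They also cover procedures that use the predictions $f_S$ themselves, since we may restrict attention to learners with $f_S(i) = -g_S(i)$. The next proposition thus applies to rebalanced leave-one-out and to both ranking versions of leave-pair-out.

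\begin{proposition}
\label{prop:two}
Let the targets consist of $w$ ones and $n - w$ zeros, where $0 < w < n$, and exclude only the case $m = w = n/2$. Suppose that a leave-two-out procedure returns $g$ whenever $g_S = g$ for all $|S| \leq 2$. Then it violates Eq.~(\ref{eq:unbiased}) for some learner. In particular, $L_1 = L_2 = \infty$.
\end{proposition}

\begin{proof}
A \emph{view} of an arrangement $y$ is a set $S$ with $|S| \leq 2$ together with the targets outside $S$. A learner is a free choice of one grouping $g_v$ for each view $v$. Since $w$ is fixed, a view determines $y$ unless $S$ holds a one and a zero. In that case the view is shared with exactly one other arrangement $y'$, obtained by swapping the two. It is the only view that $y$ and $y'$ have in common.

Fix a group of size $m$. Let $N_y(g)$ be the number of ones that $g$ puts in this group. Let $M_y = \E[N_y(G) \mid y]$, regarded as a function of the groupings chosen at the views of $y$.

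If Eq.~(\ref{eq:unbiased}) always holds, then $\sum_y M_y$ is the same for all learners. So $M_y$ does not depend on the unshared views. Changing the grouping at a shared view $v$ changes $M_y$ and $M_{y'}$ by opposite amounts. The change in $M_{y'}$ does not depend on the other views of $y$, so neither does the change in $M_y$. It follows that $M_y$ is additive over the shared views:
\[
	M_y = \sum_v \tau_{y,v}(g_v), \qquad \text{where each } \tau_{y,v} + \tau_{y',v} \text{ is constant.}
\]

Always $\min N_y \leq M_y \leq \max N_y$, and by assumption $\sum_v \tau_{y,v}(g) = N_y(g)$. So a grouping that maximizes $N_y$ maximizes every $\tau_{y,v}$, and likewise for minima. If one grouping maximizes both $N_y$ and $N_{y'}$, or minimizes both, then it both maximizes and minimizes $\tau_{y,v}$, which must then be constant.

Such a grouping exists. If $m < w$, fill the group from the $w - 1$ ones common to $y$ and $y'$. If $m > w$, include in it all $w + 1$ points that are a one in $y$ or in $y'$. If $m = w$, then $m \neq n - w$, and the same construction with zeros gives a common minimizer.

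Thus $M_y$ is constant, and hence so is $N_y$. This is impossible, since $0 < m < n$ and $0 < w < n$. The last claim follows by taking $w = 1$.
\end{proof}

\begin{proposition}
\label{prop:lower}
For $3 \leq k \leq n$ we have $L_k \geq \max(1, n/(6km))$.
\end{proposition}

\begin{proof}
Take an unbiased, $L$-faithful procedure. A learner that always returns $g_0$ forces $G = g_0$ and has $\beta_k(g) = d(g_0,g)$, so $L \geq 1$. This suffices if $n < 3m$.

Otherwise, let $z$ be a point in a smallest group of $g_0$, and let $A$ be a set of $2m$ points outside that group. For $p \in A$, obtain $g^p$ from $g_0$ by exchanging the groups of $p$ and $z$. Let the targets be a single one and $n - 1$ zeros. Our learner returns $g^p$ if it sees the one at $p \in A$. If it sees only zeros and $S$ meets $A$, it returns $g^{\min(S \cap A)}$. In all other cases it returns $g_0$.

Suppose that the one is at $p \in A$. Then $g_S = g^p$ unless $S$ contains $p$ and another point of $A$. This has probability at most $2mk^2/n^2$, and even then the two groupings differ in at most three points. Hence $\beta_k(g^p) \leq 6mk/n^2$.

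By Eq.~(\ref{eq:unbiased}), the probabilities that the one lands in group $g_0(z)$ add up to $m$ over its $n$ possible positions. For some position $p \in A$ this probability is therefore at most $1/2$, and then $G \neq g^p$ with probability at least $1/2$. Distinct groupings differ in at least two points, so $\E\, d(G,g^p) \geq 1/n$. Thus $L \geq n/(6km)$.
\end{proof}

This proves Eq.~(\ref{eq:main}). The errors forced by these two proofs may be small, so we add examples where they are large. Take equal groups and distinct targets, and let $g^y$ be the grouping by the true targets. Mark some of the arrangements. Let the learner return $g^{y'}$ for a marked $y'$ that matches the visible targets, whenever there is one. An unbiased procedure has $\E[1 - d(G,g^y)] = 1/B$ under the null. So if $y$ is marked with probability $\theta$, then
\[
	\E[\, d(G,g^y) \mid y \text{ is marked}\,] \geq 1 - \frac{1}{\theta B}.
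\]
Marking the even permutations gives $\beta_2(g^y) = 0$ on every marked $y$, while the mean error there is at least $1 - 2/B$. Marking arrangements independently gives $\E[\beta_3(g^y) \mid y \text{ is marked}] \leq 5\theta$, since a triple has five other completions. With $\theta = 2/B$, a mean disagreement of at most $10/B$ forces a mean error of at least $1/2$.

The last example also shows a limit of the approach. With $\theta = 1/(100L)$, Markov's inequality gives, for any $L$-faithful leave-three-out procedure, a learner for which $d(G,g^y) \leq 1/10$ on pure noise with probability at least $1/(200L)$, however large $n$ is. Exact chance levels therefore do not make the classical null distributions valid, and they do not replace a permutation test.

We now return to $R^2$, which needs a predicted value for each group. Let $n \geq 4$, and let each fit with $|S| = 4$ supply values $a_S \in \mathbb{R}^B$, such as its rounded mean prediction in each group. Call a pair $\{i,j\}$ \emph{settled} if all such $S \supseteq \{i,j\}$ supply the same vector $a_{ij}$. Any two pairs lie in a common set of four points, so all settled pairs have the same vector $a$. If no pair is settled, let $a = (\bar y,\dots,\bar y)$, where $\bar y$ is the mean target. Set $\phi_{ij} = 0$ for unsettled pairs, draw $G$ as before, and predict $\hat y_i = a(G(i))$.

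\begin{proposition}
\label{prop:R2}
For every learner and every function $\psi$, under the null,
\[
	\E \sum_i \psi(y_i, G(i), a) = \E \sum_i \sum_b \frac{n_b}{n}\, \psi(y_i, b, a).
\]
In particular, if the targets are not all equal, the correlation of $y$ and $\hat y$ (taken as $0$ for constant $\hat y$) has mean zero, and
\[
	\E\, \frac{R^2 - R_0^2}{1 - R_0^2} = 0,
	\quad \text{where} \quad
	R^2 = 1 - \frac{\sum_i (y_i - \hat y_i)^2}{\sum_i (y_i - \bar y)^2},
	\quad
	R_0^2 = -\frac{\sum_i (\hat y_i - \bar y)^2}{\sum_i (y_i - \bar y)^2}.
\]
\end{proposition}

\begin{proof}
The exchanges are still antisymmetric, sum to zero over $b$, and satisfy $\phi_{ij}(b) \geq -q_{j|i}(b)$. So $G$ exists. In Eq.~(\ref{eq:swap}) only settled pairs remain, and in the term for $(i,j)$ we may write $a_{ij}$ for $a$. Neither $a_{ij}$ nor the event that the pair is settled depends on $y_i$ or $y_j$. Hence the term again has mean zero.

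Expanding the square gives
\[
	\frac{R^2 - R_0^2}{1 - R_0^2} = \frac{2\sum_i (y_i - \bar y)\hat y_i}{\sum_i (y_i - \bar y)^2 + \sum_i (\hat y_i - \bar y)^2}.
\]
The denominator depends only on $a$ and the multiset of targets, and so does the denominator of the correlation. Both scores thus have the form $\sum_i (y_i - \bar y)\, u(G(i),a)$. For $\psi(y,b,a) = (y - \bar y)\,u(b,a)$ the right side of the first identity vanishes.
\end{proof}

So the rescaling of~\cite{ZT}, with this observable $R_0^2$ in place of the naive constant, puts the chance level at zero for every learner. If all $a_S$ agree, no exchange is dropped and Proposition~\ref{prop:three} applies. Suppose that each unrounded coordinate of $a_S$ varies by at most $\eta$ over $S$. Rounding to a common, randomly shifted grid of spacing $\delta$ then makes all $a_S$ agree with probability at least $1 - B\eta/\delta$. We do not know whether the fourth point is necessary here.

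The basic votes compare a held-out point with training points, which is a poor choice for learners that interpolate. Leaving out a fourth point avoids this as well. Let $h_T(j)$ be the group that contains the rank
\[
	r_T(j) = 1 + \#\{l \neq j : f_{T \cup \{l\}}(l) > f_{T \cup \{l\}}(j)\}.
\]
The procedure is unbiased by Proposition~\ref{prop:valid}. We compare it with the tournament ranking $\pi$ of~\cite{TLPO}, which sorts the points by increasing $\rho_j = 1 + \#\{l \neq j : f_{\{j,l\}}(l) > f_{\{j,l\}}(j)\}$.

\begin{proposition}
\label{prop:stable}
Let the data points, with their covariates, be i.i.d., and let $n \geq 4$. Suppose that the fitted model is a symmetric function of the training points and almost surely has no ties on new points. Suppose also that deleting one of $n-2$ or $n-3$ training points reverses the order of two new points with probability at most $\gamma$. If $g$ is the grouping given by $\pi$, then
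\[
	\E\, d(G,g) \leq \frac{36\,n}{m}\, (B^2\gamma)^{1/3}.
\]
\end{proposition}

\begin{proof}
Each comparison in $r_T(j)$ is at most two deletions away from the one in $\rho_j$. So $\E|r_T(j) - \rho_j| \leq 2\gamma n$, and $\E(r_T(j) - \rho_j)^2 \leq 2\gamma n^2$.

Let $C$ be the number of cyclic triples in the tournament. A triple $T$ is cyclic only if one of its three comparisons disagrees with $f_T$, so $\E C \leq 3\gamma\binom{n}{3}$. Counting transitive triples by their lowest point, as in~\cite{Kendall}, and using $\sum_j \pi_j = \sum_j \rho_j$, we get
\[
	C = \sum_j \binom{\pi_j - 1}{2} - \sum_j \binom{\rho_j - 1}{2} = \frac12 \sum_j (\pi_j^2 - \rho_j^2).
\]
Moreover $\sum_j \rho_j(\pi_j - \rho_j) \geq 0$. Indeed, it is the sum of $\rho_j - \rho_l \geq 0$ over the pairs in which $\pi$ puts $l$ above $j$ although $j$ beats $l$. Therefore $\sum_j (\pi_j - \rho_j)^2 \leq 2C$, which has mean at most $\gamma n^3$.

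For a uniformly chosen vote we now have $\E(r_T(j) - \pi_j)^2 \leq 6\gamma n^2$. Let $\lambda > 0$. The vote can be wrong only if $|r_T(j) - \pi_j| > \lambda n$, or if $\pi_j$ is one of the at most $2B\lambda n$ ranks within $\lambda n$ of another group. So $\E\beta \leq 6\gamma/\lambda^2 + 2B\lambda$. Minimizing over $\lambda$ gives $\E\beta \leq 6(B^2\gamma)^{1/3}$, and Proposition~\ref{prop:three} gives the result.
\end{proof}

For fixed group proportions, the error thus vanishes for every learner with $\gamma \to 0$, in any dimension.

Finally, we show that a better choice of training sets cannot replace the exchanges. A \emph{pooling scheme} chooses sets $S_i \ni i$ of size at most $k$ and scores point $i$ by $f_{S_i}(i)$. The choice may be random and may depend on all the data, but not on the learner. This includes stratified and rebalanced cross-validation.

\begin{proposition}
\label{prop:pool}
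Let the targets be binary with $w$ ones, where $k \leq w < n$. For every pooling scheme there is a learner such that, under the null,
\[
	\E\, \mathrm{AUC} \leq \frac12 - \frac{1}{8\sqrt{k}} \Big(1 - \frac{k-1}{w}\Big).
\]
Negating its predictions gives the same bias upwards.
\end{proposition}

\begin{proof}
Attach independent uniform signs $\xi_1,\dots,\xi_n$ to the points, and let
\[
	f_S(i) = \xi_i \Big(n + \sum_{l \notin S} \xi_l y_l\Big).
\]
Fix the targets and the sets. For $y_i = 1$ and $y_j = 0$, put $\Delta = f_{S_i}(i) - f_{S_j}(j)$. The AUC is $1/2$ plus half the average of $\operatorname{sign}\Delta$ over these pairs.

Given $\xi_i \neq \xi_j$, the sign of $\Delta$ is $\xi_i$, which has mean zero. Given $\xi_i = \xi_j$, we have $\Delta = Z - \ind{i \notin S_j}$, where $Z$ is a sum of at most $2k$ independent signs. The mean sign is then zero if $i \in S_j$. If $i \notin S_j$, it is
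\[
	-\Prob(Z \in \{-1,0\}) \leq -\binom{2k}{k} 4^{-k} \leq -\frac{1}{2\sqrt{k}}.
\]
The event $\xi_i = \xi_j$ has probability $1/2$, and $S_j$ contains at most $k - 1$ of the $w$ ones. So the bound holds on average over $\xi$, and hence for some fixed $\xi$.
\end{proof}

\end{document}
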